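\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[]{Class Weighting, Returning Splits, and One-Switch Impurity Functions for Classification Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether steadily increasing the weight of one class can make a decision tree abandon a split and later return to it. With two classes this never happens for the entropy or the Gini impurity. With three or more classes it happens for both, and we determine the impurity functions for which it does not. Among continuous concave functions that vanish exactly on pure nodes, they are the functions $\sum_{i<j}c_{ij}\sqrt{p_ip_j}$ with $c_{ij}>0$. In particular, up to scaling, just one of them satisfies the usual axioms. Among smooth functions with negative definite Hessian, they are the sums of weighted geometric means in which each class has at most two exponents. The second result rests on an aggregation theorem for binary splits that holds exactly when there are at least three classes. We also settle the smooth two-class case, and show that the preference between two splits can change at most twice for the entropy and three times for the Gini impurity. Both bounds are attained.
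\end{abstract}

\section{Introduction}

A classification tree is usually grown by choosing, at each node, the split that minimizes an impurity function \cite{BFOS84}. When one class is rare, or expensive to miss, its points are commonly given a weight $w$, which is then tuned by trying several values. Anyone tuning $w$ in this way would hope for two things:
\begin{itemize}
\item If raising $w$ makes the tree give up one split for another, then raising $w$ further should not undo that decision.
\item If two values of $w$ produce the same tree, then so should every value between them.
\end{itemize}
Whether these hopes are justified depends on the impurity function.

The effect of class weights on splits has mostly been studied for two classes. Drummond and Holte \cite{DH00} showed that weights have no effect at all on the criterion $\sqrt{p(1-p)}$ of Kearns and Mansour \cite{KM96}. Sakho, Malherbe and Scornet \cite{SMS26} recently computed how weights move the Gini split for a linear regression function. Our starting point is the work of Zimmermann \cite{Zi19}, who expressed class weighting as a transformation $T_w$ of the impurity function. That paper characterizes the two-class functions that \emph{respect class weighting}, meaning that raising the weight of a class can only lower the precision of the optimal split for that class. The entropy and the Gini impurity are among them, and it follows that for these functions an abandoned split never returns.

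In this paper we ask exactly which impurity functions have this last property. We call them \emph{one-switch} (Definition \ref{def:switch}). The question does not refer to precision or to any other ordering of the splits, so it makes sense for any number of classes. For three or more classes we answer it in two settings.

In the first, the impurity function vanishes only on pure nodes and no smoothness is assumed. The one-switch functions are then exactly
\begin{equation}\label{eq:sqrt}
f(p)=\sum_{i<j}c_{ij}\sqrt{p_ip_j},\qquad c_{ij}>0
\end{equation}
(Theorem \ref{thm:sqrt}). In the second, we follow \cite{Zi19} in dropping that axiom and assuming smoothness instead. The one-switch functions are then the sums of weighted geometric means with at most two exponents per class (Theorem \ref{thm:regular}), and the symmetric ones are built from elementary symmetric polynomials (Corollary \ref{cor:symmetric}). The main step is to show that an impurity function which never overrules the common preference of two others is a linear combination of them (Theorem \ref{thm:between}). We also give the answer for two classes, where there is an infinite-dimensional family (Theorem \ref{thm:two}), and find the largest number of switches for the entropy and the Gini impurity (Theorem \ref{thm:counts}).

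The closest results come from decision theory. The term ``one-switch'' is due to Bell \cite{Be88}, who classified the utility functions for which the preference between two lotteries changes at most once as wealth grows. We also borrow from that problem the reduction to a differential equation with constant coefficients. Kartik, Lee and Rappoport \cite{KLR24} showed that single-crossing families of preferences are essentially two-dimensional whenever the set of alternatives is convex in a suitable sense. The model for Theorem \ref{thm:between} is Harsanyi's aggregation theorem for lotteries \cite{Ha55}. Similarly, Duchi, Khosravi and Ruan \cite{DKR18} showed that two multiclass impurity functions which rank all quantizers alike are affinely related. These results allow alternatives to be mixed, or partitions to have many cells. A mixture of binary splits is not a binary split, and this difference matters: for two classes the conclusions of \cite{Ha55} and \cite{KLR24} fail for binary splits (Remark \ref{rem:two}).

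Section \ref{sec:notation} fixes notation, and Section \ref{sec:switch} gives an example and the main definition. Section \ref{sec:faithful} treats functions that vanish only on pure nodes. Section \ref{sec:between} proves the aggregation theorem, and Section \ref{sec:regular} treats smooth functions. Section \ref{sec:axioms} discusses what the results say about the usual axioms.

\section{Terminology, Conventions, and Notation}\label{sec:notation}

There are $k\geq2$ classes. A \emph{node} is a vector $x\in[0,\infty)^k$ whose $i$th entry is the total weight of its Class $i$ points. We write $|x|=\sum_ix_i$ and $\Omega=(0,\infty)^k$, and we let $e_1,\dots,e_k$ be the vertices of the probability simplex. ``Homogeneous'' means positively homogeneous of degree one. We write $x^a=\prod_ix_i^{a_i}$, with $0^0=1$.

\begin{definition}
An \emph{impurity function} is a continuous concave function $f$ on the simplex that vanishes at the vertices. It is \emph{faithful} if it vanishes nowhere else. It is \emph{regular} if it is $C^3$ with negative definite Hessian in the interior of the simplex.
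\end{definition}

For $k=2$ the regular impurity functions are the impurity functions of \cite{Zi19}. We identify $f$ with the total impurity $F(x)=|x|f(x/|x|)$, where $F(0)=0$. This function is continuous, concave, homogeneous and nonnegative. It is therefore superadditive, and nondecreasing in each variable. The Gini impurity and the entropy are
$$
|x|-\frac{\sum_ix_i^2}{|x|}\qquad\text{and}\qquad |x|\log|x|-\sum_ix_i\log x_i,
$$
and both are faithful and regular.

A \emph{split} of a node $n$ is a pair $s=(x,y)$ of nodes with $x+y=n$. Its impurity is $F(s)=F(x)+F(y)$. Given two splits $s,t$ of the same node, $F$ \emph{prefers} $s$ if $F(s)<F(t)$, and \emph{weakly prefers} $s$ if $F(s)\leq F(t)$. Adding a linear function to $F$ changes no preference, so vanishing at the vertices is only a normalization.

Any two splits $(x,y)$ and $(x',y')$ of $n$ occur in a dataset with two binary features: for each $i$ with $n_i>0$, give Class $i$ the weights $x_ix_i'/n_i$, $x_iy_i'/n_i$, $y_ix_i'/n_i$, $y_iy_i'/n_i$ in the four cells. Our definitions will involve only finitely many strict preferences at a time. By continuity and homogeneity, they would be unchanged if we required nonempty children and integer class counts.

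When a class $i$ has been singled out, we put
$$
T_wF(x)=F(x_1,\dots,wx_i,\dots,x_k).
$$
Weighting Class $i$ by $w$ amounts to replacing $F$ by $T_wF$. For $w>0$ this is again an impurity function, and it is regular if $F$ is.

\section{Switches Between Two Splits}\label{sec:switch}

We begin with nine points on a line, in three classes. At position $1$ there is one point of Class 2, and at position $2$ there is one point of Class 1. At position $3$ there are one point of Class 1, three of Class 2 and three of Class 3. The two possible thresholds give the splits
$$
s=\big((0,1,0),(2,3,3)\big),\qquad t=\big((1,1,0),(1,3,3)\big).
$$
If Class 1 has weight $w$, their Gini impurities are as follows.
$$
\begin{array}{c|ccc}
 & w=1 & w=2 & w=4\\ \hline
s & 21/4=5.250 & 33/5=6.600 & 57/7\approx8.143\\
t & 37/7\approx5.286 & 79/12\approx6.583 & 41/5=8.200\\ \hline
\text{optimal split} & s & t & s
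\end{array}
$$
Doubling the weight of the rarest class moves the threshold, and doubling it again moves the threshold back.

\begin{definition}\label{def:switch}
Two splits $s,t$ of a node \emph{switch $m$ times in Class $i$} if there are weights $0<w_0<\dots<w_m$ at which $T_wF(s)-T_wF(t)$ is nonzero and alternates in sign. We say $F$ is \emph{one-switch in Class $i$} if no two splits switch twice in Class $i$. We say $F$ is \emph{one-switch} if this holds for every $i$.
\end{definition}

There is a simple sufficient condition.

\begin{definition}
We say $F$ has \emph{two powers in Class $i$} if there are real numbers $\alpha<\beta$, and functions $A,B$ (possibly zero) not depending on $x_i$, such that $F=x_i^\alpha A+x_i^\beta B$ on $\Omega$.
\end{definition}

\begin{proposition}\label{prop:sufficient}
Suppose $F$ has two powers in Class $i$. Then $F$ is one-switch in Class $i$. Moreover, suppose a tree is grown greedily, and that the candidate splits, the order used to break ties and the stopping rule do not depend on the weight $w$ of Class $i$. Then the set of $w$ that produce a given tree of splits is an interval.
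\end{proposition}

\begin{proof}
The functions $x_i^\alpha A$ and $x_i^\beta B$ are linear combinations of $F$ and $T_2F$, so they extend continuously to all nodes. Hence
$$
T_wF(s)-T_wF(t)=w^\alpha(C+C'w^{\beta-\alpha})
$$
for constants $C,C'$ depending on $s$ and $t$. The sign of this expression is monotone in $w$. This proves the first claim, and shows that the set of $w$ at which $s$ is chosen over $t$ is an interval. The set of $w$ that produce a given tree is an intersection of such sets.
\end{proof}

We will see that for $k\geq3$ the condition is also necessary, provided $F$ is faithful or regular. The next lemma describes what it means when imposed on every class.

\begin{lemma}\label{lem:expand}
Suppose an impurity function $F$ has two powers $\alpha_i<\beta_i$ in Class $i$, for every $i$. Then $F=\sum_{a\in S}c_ax^a$, where $c_a>0$ and $S\subseteq\prod_i\{\alpha_i,\beta_i\}$ is a set of probability vectors containing no vertex.
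\end{lemma}

\begin{proof}
Solving for $A$ and $B$ from the values at $x_i=1$ and $x_i=2$ gives
$$
F=\ell_{i1}(x_i)\,F|_{x_i=1}+\ell_{i2}(x_i)\,F|_{x_i=2},
$$
where $\ell_{i1},\ell_{i2}$ are fixed linear combinations of $x_i^{\alpha_i}$ and $x_i^{\beta_i}$. Applying this for $i=1,\dots,k$ in turn, we get $F=\sum_a c_ax^a$ on $\Omega$, with $a$ ranging over $\prod_i\{\alpha_i,\beta_i\}$. Let $S$ be the set of $a$ with $c_a\neq0$, and let $a\in S$.

Distinct monomials are linearly independent, so homogeneity gives $\sum_ia_i=1$. Put $x_i=R$ if $a_i=\beta_i$, and $x_i=1/R$ otherwise. As $R\to\infty$ the monomial $x^a$ dominates all the others, so $F\geq0$ gives $c_a>0$. Since all terms are positive, $c_ax^a\leq F$ is bounded on $(0,1]^k$, and so every $a_i\geq0$. The expansion now extends to all nodes by continuity, and $F(e_i)=0$ shows that $e_i\notin S$.
\end{proof}

\section{Impurity Functions That Vanish Only on Pure Nodes}\label{sec:faithful}

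In this section $k\geq3$ and we weight Class 1. The idea is to look at splits that are tied when this class has weight zero. A small perturbation can break such a tie either way, and so create a switch near $w=0$. If $F$ is one-switch, the original splits therefore cannot switch at all.

Write a node as $(z,u)$, where $z=x_1$ and $u\in[0,\infty)^{k-1}$, and put
$$
F_0(u)=F(0,u),\qquad \varphi_u(z)=F(z,u)-F_0(u).
$$
The function $\varphi_u$ is continuous, concave and nondecreasing, with $\varphi_u(0)=0$. Also $\varphi_u(z)=o(z)$ as $z\to\infty$, since $F(z,u)/z\to F(e_1)=0$. For an interval $I=[r,r']$ with $0\leq r<r'$ we write $wI=[wr,wr']$ and
$$
\varphi[I]=\frac{\varphi(r')-\varphi(r)}{r'-r}.
$$

Call $u$ and $v$ \emph{separated} if $F_0(u)+F_0(v)<F_0(u+v)$. In that case $\lambda u$ and $\mu v$ are separated for all $\lambda,\mu>0$. Indeed, $F_0(\lambda u+\mu v)-\lambda F_0(u)-\mu F_0(v)$ is a nonnegative concave function on the open quadrant, so it is positive everywhere if it is positive anywhere.

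\begin{lemma}\label{lem:ties}
Let $F$ be one-switch in Class 1, and let $u,v$ be separated. Then for all intervals $I,J$ the function $w\mapsto\varphi_u[wI]-\varphi_v[wJ]$ does not take both signs on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $I=[r,r']$, $J=[q,q']$, $\lambda=1/(r'-r)$ and $\mu=1/(q'-q)$. Then
$$
s=\big(\lambda(r',u),\ \mu(q,v)\big)\qquad\text{and}\qquad t=\big(\lambda(r,u),\ \mu(q',v)\big)
$$
are splits of the same node $n$, and
$$
T_wF(s)-T_wF(t)=w\big(\varphi_u[wI]-\varphi_v[wJ]\big).
$$
At weight zero we have $T_0F(s)=T_0F(t)<T_0F(n)$, because $\lambda u$ and $\mu v$ are separated.

Suppose both signs occur. Then one of the two splits, say $s_1=(x,y)$, is preferred at some weight $w_1$, and the other, $s_2$, is preferred at some $w_2>w_1$. Let
$$
s_1'=\big((1-\varepsilon)x+\varepsilon n/2,\ (1-\varepsilon)y+\varepsilon n/2\big).
$$
Fix $\varepsilon>0$ so small that both preferences persist with $s_1'$ in place of $s_1$. By concavity,
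$$
T_0F(s_1')\geq(1-\varepsilon)T_0F(s_1)+\varepsilon T_0F(n)>T_0F(s_2).
$$
By continuity, $s_2$ is preferred to $s_1'$ at some $w_0\in(0,w_1)$. So $s_1'$ and $s_2$ switch twice, a contradiction.
\end{proof}

The last step of the next proof is the familiar determination of the homogeneous Lagrangian means; compare \cite{St75,BM98}.

\begin{lemma}\label{lem:power}
Let $\varphi,\psi$ be continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$, are positive elsewhere, and are $o(z)$ at infinity. Suppose that for all $I,J$ the function $w\mapsto\varphi[wI]-\psi[wJ]$ does not take both signs. Then $\varphi$ and $\psi$ are multiples of $z^\alpha$ for one and the same $\alpha\in(0,1)$.
\end{lemma}

\begin{proof}
Let $m(z)=\psi(z)/z$. This function is continuous, positive and nonincreasing, and it tends to $0$ at infinity. Let $\pi(w)$ be either $\varphi[wI]$ for a fixed $I$, or the right derivative $\varphi_+'(w)$. In both cases $\pi$ is positive for small $w$ and tends to $0$ at infinity.

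Claim: there is a $\kappa>0$ such that $\pi(w)=m(\kappa w)$ for all $w>0$.

Proof of claim: Taking $J=[0,\kappa]$ shows that $\pi(w)-m(\kappa w)$ does not take both signs. (For the right derivative, use $I=[1,1+h]$ and let $h\to0$.) So the closed sets
$$
\{\kappa:\pi(w)\geq m(\kappa w)\text{ for all }w\}\qquad\text{and}\qquad\{\kappa:\pi(w)\leq m(\kappa w)\text{ for all }w\}
$$
cover $(0,\infty)$. The first is nonempty: choose $w$ with $\pi(w)>0$ and take $\kappa$ large. The second is nonempty: choose $w$ with $\pi(w)<m(1)$ and take $\kappa=1/w$. Since $(0,\infty)$ is connected the two sets meet, which proves the claim.

Apply the claim to $I=[0,1]$ and to the right derivative. We obtain $\kappa_0,\kappa_1$ with
\begin{equation}\label{eq:kappas}
\varphi(w)/w=m(\kappa_0w),\qquad\varphi_+'(w)=m(\kappa_1w).
\end{equation}
Thus $\varphi_+'(w)=\varphi(\kappa w)/(\kappa w)$ with $\kappa=\kappa_1/\kappa_0$. It follows that $\varphi$ is $C^1$ on $(0,\infty)$, and then by induction that it is $C^\infty$.

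Now apply the claim to $I=[1-h,1+h]$. By (\ref{eq:kappas}) there is a number $M_h>0$ such that
$$
\frac{\varphi(w+wh)-\varphi(w-wh)}{2wh}=\varphi'(M_hw)\qquad\text{for all }w>0.
$$
Since $\varphi$ is not linear, $\varphi''(w_0)<0$ for some $w_0$. The function $\varphi'$ is nonincreasing, and strictly decreasing near $w_0$, so taking $w=w_0$ shows that $M_h\to1$ as $h\to0$. For each fixed $w$, Taylor's theorem now gives
$$
\tfrac16w^2\varphi'''(w)h^2+o(h^2)=(M_h-1)\big(w\varphi''(w)+o(1)\big).
$$
Taking $w=w_0$ shows that $6(M_h-1)/h^2$ has a finite limit $\gamma$. Hence $w\varphi'''(w)=\gamma\varphi''(w)$ for every $w$, and so $\varphi''(w)=-Cw^\gamma$ with $C>0$.

Since $\varphi'\to0$ at infinity, $\gamma<-1$ and $\varphi'$ is a multiple of $w^{\gamma+1}$. Since $\varphi$ is finite at $0$, $\gamma>-2$. So $\varphi$ is a multiple of $w^\alpha$ with $\alpha=\gamma+2\in(0,1)$. By (\ref{eq:kappas}), so is $\psi$.
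\end{proof}

We can now prove our first main theorem.

\begin{theorem}\label{thm:sqrt}
Let $k\geq3$, and let $F$ be a faithful impurity function.
\begin{enumerate}
\item $F$ is one-switch in Class 1 if and only if $F(z,u)=F_0(u)+z^\alpha B(u)$ for some $\alpha\in(0,1)$ and some function $B$.
\item $F$ is one-switch if and only if $F(x)=\sum_{i<j}c_{ij}\sqrt{x_ix_j}$ with all $c_{ij}>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both backward implications follow from Proposition \ref{prop:sufficient}.

(1) $(\Rightarrow)$ Regard $e_2,\dots,e_k$ as values of $u$. By faithfulness any two of them are separated, and each $\varphi_{e_j}$ is positive on $(0,\infty)$. There are at least two of them, so Lemmas \ref{lem:ties} and \ref{lem:power} give $\varphi_{e_j}(z)=c_jz^\alpha$, with $c_j>0$ and a common $\alpha\in(0,1)$.

Let $u\in(0,\infty)^{k-1}$ be a point where $F_0$ is differentiable. By Euler's identity and faithfulness, $\sum_ju_j\partial_jF_0(u)=F_0(u)>0$, so $\partial_jF_0(u)>0$ for some $j$. Since $F_0$ is nondecreasing,
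$$
F_0(u+e_j)>F_0(u)=F_0(u)+F_0(e_j).
$$
Thus $u$ and $e_j$ are separated. Lemma \ref{lem:ties}, with $I=[0,1]$ and $J=[0,\kappa]$, shows that $\varphi_u(w)/w^\alpha-c_j\kappa^{\alpha-1}$ does not take both signs. As $c_j\kappa^{\alpha-1}$ can be any positive number, the nonnegative function $\varphi_u(w)/w^\alpha$ is constant. That is, $\varphi_u(z)=z^\alpha\varphi_u(1)$. The points where a concave function is differentiable are dense, so by continuity this holds for all $u$.

(2) $(\Rightarrow)$ By Part (1), $F$ has the two powers $0$ and $\alpha_i$ in Class $i$, for every $i$. Write $F=\sum_{a\in S}c_ax^a$ as in Lemma \ref{lem:expand}. For $i\neq j$ we have $F(e_i+e_j)>0$, so some $a\in S$ is supported in $\{i,j\}$. This $a$ is not a vertex, so $\alpha_i+\alpha_j=1$. Since $k\geq3$, these equations force $\alpha_i=1/2$ for all $i$. Hence $S$ consists of all the vectors $(e_i+e_j)/2$ with $i\neq j$.
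\end{proof}

\section{Comparison of Three Impurity Functions}\label{sec:between}

Without faithfulness the preceding argument may not start, since $F_0$ can vanish identically. For regular functions we take a different route, which does not involve class weights.

\begin{definition}
Let $F,G,H$ be impurity functions. We say $H$ is \emph{between} $F$ and $G$ if, whenever $F$ and $G$ both prefer a split $s$ to another split $t$ of the same node, $H$ weakly prefers $s$.
\end{definition}

Thus $F$ is one-switch in a class exactly when $T_{w_1}F$ is between $T_{w_0}F$ and $T_{w_2}F$ for all $0<w_0<w_1<w_2$.

For regular $F$ and $b,c\in\Omega$, put
$$
D_F(b,c)=\nabla F(c)\cdot b-F(b),\qquad \delta_F(b,c)=\nabla F(b)-\nabla F(c),\qquad Q_F(c)=-\nabla^2F(c).
$$
The Bregman divergence $D_F(b,c)$ is homogeneous in $b$, and it is positive unless $b$ and $c$ are proportional. Euler's identity gives
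\begin{equation}\label{eq:euler}
b\cdot\delta_F(b,c)=-D_F(b,c),\qquad c\cdot\delta_F(b,c)=D_F(c,b).
\end{equation}
The matrix $Q_F(c)$ is positive semidefinite with kernel $\mathbb Rc$. We write $Q_F(c)[v]$ for its quadratic form, so that $D_F(c+\varepsilon v,c)=\frac12\varepsilon^2Q_F(c)[v]+o(\varepsilon^2)$.

Given regular $F,G,H$, let $Z_c\subseteq\mathbb R^3$ be the closure of the set of triples $(D_F,D_G,D_H)(b,c)$ with $b\in\Omega$. It is a cone, and it contains $(Q_F(c)[v],Q_G(c)[v],Q_H(c)[v])$ for every $v$.

\begin{lemma}\label{lem:local}
Let $k\geq2$, let $F,G,H$ be regular with $H$ between $F$ and $G$, and let $c\in\Omega$.
\begin{enumerate}
\item If $z,z'\in Z_c$ have positive entries, then $z_3/z_3'$ lies weakly between $z_1/z_1'$ and $z_2/z_2'$. In particular, for such $z$ the ratio $z_2/z_1$ determines $z_3/z_1$.
\item For every $b\in\Omega$, the vector $\delta_H(b,c)$ is in the span of $\delta_F(b,c)$ and $\delta_G(b,c)$.
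\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose not. After exchanging $z$ and $z'$ if necessary, and rescaling $z'$, we have $z_1<z_1'$, $z_2<z_2'$ and $z_3>z_3'$. These inequalities are strict, so we may assume that $z$ and $z'$ are the triples of points $b,b'\in\Omega$. The split $(\varepsilon b,c-\varepsilon b)$ of $c$ has impurity $F(c)-\varepsilon D_F(b,c)+o(\varepsilon)$, and likewise for $G$, $H$ and $b'$. So for small $\varepsilon$, both $F$ and $G$ prefer the split made from $b'$, while $H$ prefers the one made from $b$. This is a contradiction.

(2) If $b$ and $c$ are proportional, all three vectors vanish. Otherwise, suppose the claim fails, and choose $\xi$ with $\xi\cdot\delta_F=\xi\cdot\delta_G=0<\xi\cdot\delta_H$. By (\ref{eq:euler}), adding a small positive multiple of $b$ to $\xi$ makes the first two products negative and keeps the third positive. Then for small $\varepsilon>0$, both $F$ and $G$ prefer $(b+\varepsilon\xi,c-\varepsilon\xi)$ to $(b,c)$, while $H$ prefers $(b,c)$. This is again a contradiction.
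\end{proof}

\begin{lemma}\label{lem:euler}
Let $P,R$ be homogeneous $C^1$ functions on $\Omega$. Suppose that on some open ball $R$ does not vanish and $\nabla P=\zeta\nabla R$ for a scalar function $\zeta$. Then $\zeta$ is constant on that ball.
\end{lemma}

\begin{proof}
Euler's identity gives $\zeta=P/R$, and then $\nabla\zeta=(\nabla P-\zeta\nabla R)/R=0$.
\end{proof}

\begin{theorem}\label{thm:between}
Let $k\geq3$, and let $F,G,H$ be regular impurity functions. Then $H$ is between $F$ and $G$ if and only if $H=\alpha F+\beta G$ for constants $\alpha,\beta\geq0$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ This is immediate.

$(\Rightarrow)$ Call $c\in\Omega$ \emph{umbilic} if $Q_G(c)$ is a multiple of $Q_F(c)$. The non-umbilic points form an open set.

\emph{Step 1: the case where every point is umbilic.} We adapt the classical argument for totally umbilic surfaces. Write $Q_G=\lambda Q_F$, where $\lambda=\operatorname{tr}Q_G/\operatorname{tr}Q_F$ is $C^1$. Symmetry of third derivatives gives $\partial_l\lambda\,\partial_{ij}F=\partial_i\lambda\,\partial_{lj}F$. At a point with $\nabla\lambda\neq0$, every column of $Q_F$ would be a multiple of $\nabla\lambda$. But $Q_F$ has rank $k-1\geq2$, so $\lambda$ is constant. Then $G-\lambda F$ is linear and vanishes at the vertices, so $G=\lambda F$. By Lemma \ref{lem:local}(1), $Q_H(c)[v]/Q_F(c)[v]$ does not depend on $v\notin\mathbb Rc$. The same argument then shows that $H$ is a positive multiple of $F$.

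From now on, let $c_0$ be a non-umbilic point.

\emph{Step 2: a linear relation on a ball.} Choose coordinates $y$ on $\mathbb R^k/\mathbb Rc_0$ in which
$$
Q_F(c_0)=\sum_iy_i^2,\qquad Q_G(c_0)=\sum_i\lambda_iy_i^2,\qquad\lambda_1\leq\dots\leq\lambda_{k-1}.
$$
Here $\lambda_1<\lambda_{k-1}$. By Lemma \ref{lem:local}(1), the values of these two forms at a vector determine the value of $Q_H(c_0)$. So $Q_H(c_0)$ is invariant under each sign change $y_i\mapsto-y_i$, and therefore equals $\sum_i\mu_iy_i^2$ for some $\mu_i$. Write $\lambda_i=\theta\lambda_1+(1-\theta)\lambda_{k-1}$, and compare the $i$th basis vector with $(\sqrt\theta,0,\dots,0,\sqrt{1-\theta})$. This gives $\mu_i=\theta\mu_1+(1-\theta)\mu_{k-1}$. Hence
$$
Q_H(c_0)=\alpha Q_F(c_0)+\beta Q_G(c_0)
$$
for some $\alpha,\beta$. Let $z,z'\in Z_{c_0}$ be the triples of the first and last basis vectors. Then $z_3/z_3'$ is an affine combination of the distinct numbers $z_1/z_1'$ and $z_2/z_2'$, with coefficients $\alpha z_1'/z_3'$ and $\beta z_2'/z_3'$. So $\alpha,\beta\geq0$ by Lemma \ref{lem:local}(1).

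Define the homogeneous function
$$
K(b)=D_H(b,c_0)-\alpha D_F(b,c_0)-\beta D_G(b,c_0).
$$
It differs from $\alpha F+\beta G-H$ by a linear function. Since $F,G,H$ vanish at the vertices, it suffices to prove that $K=0$ on $\Omega$.

Let $U$ be the open set of $b\in\Omega\setminus\mathbb Rc_0$ with $\lambda_1<D_G(b,c_0)/D_F(b,c_0)<\lambda_{k-1}$. For $b\in U$ this ratio equals $Q_G(c_0)[v]/Q_F(c_0)[v]$ for some $v$, so $K(b)=0$ by Lemma \ref{lem:local}(1). Moreover, $U$ contains $c_0+\varepsilon v$ whenever $\lambda_1<Q_G(c_0)[v]/Q_F(c_0)[v]<\lambda_{k-1}$ and $\varepsilon>0$ is small. Hence there is an open ball $N$ of non-umbilic points on which $K=0$.

Suppose for contradiction that $K(b_0)\neq0$ for some $b_0\in\Omega$. Note that a point where $K\neq0$ is not proportional to any point of $N$.

\emph{Step 3: an equation for $\nabla K$.} We claim that $\delta_F(b_0,c)$ and $\delta_G(b_0,c)$ are linearly independent for some $c\in N$. The first is nonzero by (\ref{eq:euler}), so otherwise $\delta_G(b_0,c)=\zeta(c)\delta_F(b_0,c)$ on $N$. These vectors are the gradients in $c$ of the positive homogeneous functions $D_G(c,b_0)$ and $D_F(c,b_0)$. So $\zeta$ is constant by Lemma \ref{lem:euler}, and differentiating gives $Q_G=\zeta Q_F$ on $N$. This is impossible, which proves the claim.

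Shrink $N$, and choose an open ball $O$ about $b_0$, so that $K\neq0$ on $O$ and $\delta_F,\delta_G$ are independent on $O\times N$. Since $\nabla K=0$ on $N$, Lemma \ref{lem:local}(2) gives
\begin{equation}\label{eq:gradK}
\nabla K(b)=\sigma\,\delta_F(b,c)+\tau\,\delta_G(b,c),\qquad(b,c)\in O\times N.
\end{equation}
By independence, $\sigma$ and $\tau$ are uniquely determined $C^1$ functions of $(b,c)$. They never vanish together, since $b\cdot\nabla K(b)=K(b)\neq0$.

\emph{Step 4: $\sigma$ and $\tau$ do not depend on $b$.} Differentiating (\ref{eq:gradK}) in $c$ gives
\begin{equation}\label{eq:M}
M:=\sigma Q_F(c)+\tau Q_G(c)=-\delta_F\,(\nabla_c\sigma)^{\mathsf T}-\delta_G\,(\nabla_c\tau)^{\mathsf T}.
\end{equation}
So the range of $M$ lies in the plane spanned by $\delta_F$ and $\delta_G$. It also lies in $c^\perp$, because $M$ is symmetric and $Mc=0$. By (\ref{eq:euler}) we have $\delta_F\notin c^\perp$. Hence $M$ has rank at most $1$, which is less than $k-1$.

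It follows that $\tau\neq0$, and that $-\sigma/\tau$ is one of the finitely many eigenvalues of $Q_G(c)$ relative to $Q_F(c)$ on $\mathbb R^k/\mathbb Rc$. By continuity, $-\sigma/\tau=\lambda(c)$ does not depend on $b\in O$. For fixed $c$, equation (\ref{eq:gradK}) now reads $\nabla K=\tau\nabla R$, where
$$
R(b)=\lambda(c)D_F(b,c)-D_G(b,c).
$$
Euler's identity gives $K=\tau R$, so $R\neq0$ on $O$. By Lemma \ref{lem:euler}, $\tau$ does not depend on $b$, and hence neither does $\sigma$.

\emph{Step 5: the contradiction.} Fix non-proportional $b,b'\in O$. Subtract (\ref{eq:gradK}) at $b$ from (\ref{eq:gradK}) at $b'$, and take the inner product with $b$. This shows that $\sigma(c)D_F(b,b')+\tau(c)D_G(b,b')$ is constant on $N$. So $\sigma=\sigma_0-\rho\tau$ for constants $\sigma_0,\rho$. As an equation in $c$, (\ref{eq:gradK}) becomes $\nabla\tilde P=\tau\nabla\tilde R$, where
$$
\tilde P(c)=\nabla K(b)\cdot c-\sigma_0D_F(c,b),\qquad\tilde R(c)=D_G(c,b)-\rho D_F(c,b).
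$$
The Hessian of $\tilde R$ is $Q_G-\rho Q_F$, which is nonzero on $N$. So there is a smaller ball on which $\tilde R$ does not vanish. On that ball $\tau$ is constant by Lemma \ref{lem:euler}, and hence so is $\sigma$. Then (\ref{eq:M}) gives $\sigma Q_F+\tau Q_G=0$ with $\tau\neq0$. This contradicts the fact that no point of $N$ is umbilic.
\end{proof}

\section{Classification of Regular One-Switch Impurity Functions}\label{sec:regular}

We now return to class weighting.

\begin{theorem}\label{thm:regular}
Let $k\geq3$, and let $F$ be a regular impurity function.
\begin{enumerate}
\item $F$ is one-switch in Class $i$ if and only if it has two powers in Class $i$.
\item $F$ is one-switch if and only if
\begin{equation}\label{eq:means}
F(x)=\sum_{a\in S}c_a\,x_1^{a_1}\cdots x_k^{a_k},\qquad c_a>0,
\end{equation}
where $S$ is a set of probability vectors, containing no vertex, on which each coordinate takes at most two values.
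\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:sufficient} and Lemma \ref{lem:expand}, only the forward implication of (1) needs proof. Theorem \ref{thm:between} shows that any three of the functions $T_wF$ are linearly dependent. So their span $V$, as a space of functions on $\Omega$, has dimension at most $2$.

Let $\Theta=x_i\partial_i$. The functions $\Theta F$ and $\Theta^2F$ are the first two derivatives of $T_{e^t}F$ at $t=0$, so they are pointwise limits of elements of $V$. Since $V$ is finite-dimensional, they lie in $V$. Thus $F,\Theta F,\Theta^2F$ are linearly dependent. Applying $\Theta$ again if necessary, we get $P(\Theta)F=0$ for a real polynomial $P$ of degree exactly $2$.

Fix the other variables and put $x_i=e^t$. Then $F$ is a positive solution of $P(d/dt)F=0$ on the whole real line. If $P$ had non-real roots there would be no such solution. If $P$ has a double root $\alpha$, then $F=(A+Bt)e^{\alpha t}$, and positivity forces $B=0$. If $P$ has real roots $\alpha<\beta$, then $F=Ae^{\alpha t}+Be^{\beta t}$. In both remaining cases $F$ has two powers in Class $i$.
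\end{proof}

\begin{remark}\label{rem:connected}
Every sum (\ref{eq:means}) is an impurity function. The second derivative of $x^a$ in the direction $v$ is $-x^a$ times the variance of the numbers $v_i/x_i$ under the probabilities $a_i$. So the sum is regular exactly when the following graph is connected: join two classes if they both have positive exponent in some $a\in S$.
\end{remark}

\begin{corollary}\label{cor:symmetric}
Let $k\geq3$, and let $E_r$ be the $r$th elementary symmetric polynomial. Up to scaling, the symmetric regular one-switch impurity functions are exactly
$$
f(p)=(p_1\cdots p_k)^\alpha\,E_r(p_1^\gamma,\dots,p_k^\gamma),\qquad k\alpha+r\gamma=1,
$$
where $\alpha\geq0$, $\gamma>0$, $1\leq r\leq k$ and $(\alpha,r)\neq(0,1)$.
\end{corollary}

\begin{proof}
The expansion (\ref{eq:means}) is unique, so for symmetric $F$ the set $S$ and the coefficients are invariant under permutations. In particular, all coordinates take the same set of values on $S$. If there is one value, then $F$ is a multiple of the geometric mean, which is the case $\alpha=0$, $r=k$. If there are two values $\alpha<\alpha+\gamma$, then $\sum_ia_i=1$ fixes the number $r$ of larger entries, so $S$ is a single orbit. The case $(\alpha,r)=(0,1)$ is excluded because $S$ contains no vertex. Conversely, the listed functions are regular by Remark \ref{rem:connected} and one-switch by Proposition \ref{prop:sufficient}.
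\end{proof}

For two classes the answer is very different. Write $f(p)=F(p,1-p)$, and define
$$
L_f(t)=\log\Big(-\big(p(1-p)\big)^{3/2}f''(p)\Big),\qquad p=\frac{e^t}{1+e^t}.
$$
Put $\phi=wp/(1+(w-1)p)$. Direct differentiation gives $(T_wf)''(p)=w^2(1+(w-1)p)^{-3}f''(\phi)$. Since $\phi(1-\phi)=wp(1-p)/(1+(w-1)p)^2$, it follows that
\begin{equation}\label{eq:shift}
L_{T_wf}(t)=L_f(t+\log w)+\tfrac12\log w.
\end{equation}

We use the following part of \cite[Theorem 12]{Zi19}. Let $f,g$ be regular with $f''/g''$ nondecreasing. Consider two splits of a node whose Class 1 proportion is $c$, and let their children have Class 1 proportions $a_1<c<b_1$ and $a_2<c<b_2$, where $b_1<b_2$. If $g$ weakly prefers the second split, then so does $f$.

\begin{theorem}\label{thm:two}
Let $k=2$, and let $f$ be a regular impurity function. Then $f$ is one-switch if and only if $L_f$ is concave or convex.
\end{theorem}

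\begin{proof}
Weighting Class 2 by $w$ gives the same preferences as weighting Class 1 by $1/w$, so we only consider Class 1.

$(\Leftarrow)$ Take two splits of a node. If $b_1=b_2$, or if one split leaves the class proportions unchanged, then by concavity one of the two is weakly preferred at every weight. Otherwise we may assume $b_1<b_2$. Let $w<w'$. By (\ref{eq:shift}), $(T_wf)''/(T_{w'}f)''$ is nondecreasing if $L_f$ is concave, and nonincreasing if $L_f$ is convex. By the quoted result, the weights at which the second split is weakly preferred form an initial or a final segment of $(0,\infty)$. So the splits do not switch twice.

$(\Rightarrow)$ Let $w_0<w_1<w_2$ and $f_j=T_{w_j}f$. Apply Lemma \ref{lem:local}(1) at $c=(\frac12,\frac12)$. Take for $z$ the triple of $b=c+\varepsilon(1,-1)$, and for $z'$ the triple of quadratic forms at $v=(1,-1)$. The three ratios are
$$
\frac{\varepsilon^2}2+\frac{\varepsilon^3}6\cdot\frac{f_j'''(1/2)}{f_j''(1/2)}+o(\varepsilon^3),\qquad j=0,1,2,
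$$
and $f_j'''(1/2)/f_j''(1/2)=4L_f'(\log w_j)$ by (\ref{eq:shift}). So $L_f'(\log w_1)$ lies weakly between $L_f'(\log w_0)$ and $L_f'(\log w_2)$. Since this holds for all $w_0<w_1<w_2$, the function $L_f'$ is monotone.
\end{proof}

\begin{remark}\label{rem:two}
By (\ref{eq:shift}) and \cite[Theorem 12]{Zi19}, the concave case consists of the functions that respect class weighting. In the convex case weighting acts in the opposite direction. An example is $f(p)=p^{1/3}(1-p)^{2/3}+p^{2/3}(1-p)^{1/3}$, for which $L_f(t)=\log\cosh(t/6)$ up to an additive constant.

For the Gini impurity, $L_f(t)=-3\log\cosh(t/2)$ up to an additive constant. So of any three of the functions $T_wF=2wx_1x_2/(wx_1+x_2)$, one is between the other two. These functions are linearly independent, so Theorem \ref{thm:between} is false for $k=2$.
\end{remark}

The two-class theorem also helps to measure how far the standard criteria are from being one-switch.

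\begin{theorem}\label{thm:counts}
Let $k\geq3$. The largest number of times that two splits can switch in one class is $2$ for the entropy and $3$ for the Gini impurity.
\end{theorem}

\begin{proof}
By symmetry we may weight Class 1. Write a node as $(z,u)$, let $m=|u|$, and let $\Delta(w)=T_wF(s)-T_wF(t)$.

For the entropy,
$$
w\frac{d}{dw}T_wF(z,u)=E(wz,m),\qquad\text{where }E(z,m)=z\log\frac{z+m}{z},\quad E(0,m)=0.
$$
Now $E$ is the regular two-class impurity function with $f(p)=-p\log p$. Its function $L_f(t)=t/2-2\log(1+e^t)$ is concave. Applying Theorem \ref{thm:two} to the splits obtained by merging Classes $2,\dots,k$, we see that $\Delta'$ changes sign at most once. By the Mean Value Theorem, $\Delta$ changes sign at most twice. Two switches do occur, by Theorem \ref{thm:sqrt}(2) and symmetry.

For the Gini impurity, a nonzero node has
$$
T_wF(z,u)=2m-\frac{m^2+\sum_ju_j^2}{wz+m}.
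$$
The terms $2m$ cancel in $\Delta$, leaving at most four fractions. So $\Delta$ is a polynomial of degree at most $3$ divided by a positive function, and it changes sign at most three times. Now take
$$
s=\big((1,0,1),(1,51,49)\big),\qquad t=\big((0,1,0),(2,50,50)\big),
$$
with any further classes empty. Then
$$
\Delta(w)=\frac{2\,(w^3-3601w^2+1199w-50)}{(w+1)(w+50)(w+100)},
$$
which has signs $-,+,-,+$ at $w=10^{-2},\,10^{-1},\,1,\,10^4$.
\end{proof}

\section{Some Remarks on the Axioms and Hypotheses}\label{sec:axioms}

The axioms of Breiman et al.\ \cite{BFOS84} ask that $f$ be maximized only at the uniform distribution, be minimized only at the vertices, and be symmetric. Many concave functions satisfy them. Adding the one-switch property leaves just one.

\begin{corollary}
Let $k\geq3$. Up to an additive constant and a positive factor,
$$
f(p)=\sum_{i<j}\sqrt{p_ip_j}=\frac12\bigg(\Big(\sum_i\sqrt{p_i}\Big)^2-1\bigg)
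$$
is the only continuous concave function that satisfies these three axioms and is one-switch.
\end{corollary}

\begin{proof}
By symmetry, such a function has the same value at all vertices. After subtracting that value it is a faithful impurity function, so it has the form (\ref{eq:sqrt}) by Theorem \ref{thm:sqrt}. Symmetry makes the $c_{ij}$ equal. Conversely, $f$ is concave, faithful, symmetric and one-switch, and the first axiom follows from the Cauchy--Schwarz inequality.
\end{proof}

This function is the two-class criterion of \cite{KM96} summed over all pairs of classes. For two classes that criterion ignores class weights, and it belongs to a one-parameter family $p^\alpha(1-p)^{1-\alpha}$ of criteria that do so \cite[Theorem 38]{Zi19}. For three or more classes the sum does respond to class weights. Theorem \ref{thm:sqrt} shows that the exponent $1/2$ is then forced even without the symmetry axiom.

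We have varied one weight at a time. One may instead move all the weights along a path $(v_1^t,\dots,v_k^t)$, $t\in\mathbb R$, for a fixed $v\in\Omega$. For example, the $v_i$ might be inverse class frequencies. Ruling out a second switch along every such path is much more restrictive.

\begin{proposition}
Let $k\geq3$. A regular impurity function allows at most one switch along every such path if and only if it has the form (\ref{eq:means}) with at most two terms. No faithful impurity function has this property.
\end{proposition}

\begin{proof}
With at most two terms, the difference between the impurities of two splits is a combination of two exponentials in $t$, so it changes sign at most once.

Conversely, suppose a regular $F$ has the property. The paths include those that vary a single weight, so $F$ has the form (\ref{eq:means}). Choose $v$ so that the numbers $v^a$, $a\in S$, are distinct. The weighted functions $\sum_ac_a(v^a)^tx^a$ then span a space whose dimension is the number of terms. By Theorem \ref{thm:between}, this dimension is at most $2$.

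A faithful function with the property would have the form (\ref{eq:sqrt}). It would then be regular, by Remark \ref{rem:connected}, and have at least three terms, which is impossible.
\end{proof}

Finally, some hypothesis such as faithfulness or regularity is needed in Theorems \ref{thm:sqrt} and \ref{thm:regular}. For $k=3$, the function $x_1x_2/(x_1+x_2)$ ignores Class 3 and is one-switch by Theorem \ref{thm:two}, but it does not have the form (\ref{eq:means}). We have not classified the one-switch functions that are neither faithful nor regular.

\end{document}
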